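\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\begin{center}
\LARGE\textsf{From the Wick--Poincar\'e inequality to a spectral gap on the
Wiener space}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{.2in}

\begin{abstract}
Lanconelli proved that
$0\le E_\nu[F^2]-E_\nu[F\diamond F]\le E_\nu[\Vert DF\Vert_H^2]$ for strongly
positive densities $\nu\in\mathcal G_{\sqrt2}$ on an abstract Wiener space. We
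replace the lower bound $0$ by a multiple of the variance of $F$, for every
strongly positive density in $\mathcal L^2$. The constant depends only on
$\Vert\nu\Vert_2$, and its order is optimal. These measures therefore satisfy
the ordinary Poincar\'e inequality. If $\nu\in\mathcal L^p$ for some $p>2$, as
in the original theorem, they also satisfy a logarithmic Sobolev inequality. We
further show that the original inequality needs only the positivity of
$\Gamma(\lambda)\nu$ for one $\lambda\ge\sqrt2$. For $\lambda>\sqrt2$ the new
inequalities persist under this assumption, with different constants and with
the exponent $2$ replaced by $2(\lambda^2-1)/(\lambda^2-2)$. Neither $\sqrt2$
nor these exponents can be improved.
\end{abstract}

\noindent\textbf{Keywords:} Poincar\'e inequality, logarithmic Sobolev
inequality, Wick product, strong positivity, F\"ollmer drift.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60H07, 60E15,
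60H40.

\section{Introduction}

The standard Gaussian measure $\gamma_n$ on $\R^n$ satisfies the Poincar\'e
inequality of Nash \cite{Nash} and Chernoff \cite{Chernoff},
\[
\int f^2d\gamma_n-\Big(\int f\,d\gamma_n\Big)^2\le\int|\nabla f|^2d\gamma_n,
\]
and the stronger logarithmic Sobolev inequality of Gross \cite{G}. Neither
involves the dimension, and both hold on an abstract Wiener space $(H,W,\mu)$.
The Poincar\'e inequality passes to measures $\nu\,d\mu$ with $\nu$ log-concave
(Brascamp and Lieb \cite{BL}, Feyel and \"Ust\"unel \cite{FU}).

Lanconelli \cite{L} considered densities of a very different kind, those which
are strongly positive in the sense of Nualart and Zakai \cite{NZ}. For such
$\nu$ in the space $\mathcal G_{\sqrt2}\subset\mathcal L^3$, and for
$F\in\mathbb D^{1,3}$, he proved
\begin{equation}\label{old}
0\le Q_\nu(F):=E_\nu[F^2]-\langle\langle F\diamond F,\nu\rangle\rangle
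\le E_\nu[\Vert DF\Vert_H^2],
\end{equation}
where $\diamond$ is the Wick product. Da Pelo, Lanconelli and Stan \cite{DLS}
extended (\ref{old}) to a family of Beckner-type inequalities. As they point
out, (\ref{old}) is weaker than the Poincar\'e inequality for $\nu\,d\mu$,
because $Q_\nu(F)\le\Var_\nu(F)$.

On $\R^n$ strong positivity means that $\nu\,d\gamma_n=\rho*\gamma_n$ for a
probability measure $\rho$. Poincar\'e and logarithmic Sobolev inequalities for
such convolutions are known under assumptions on $\rho$. For compact support
see Bardet, Gozlan, Malrieu and Zitt \cite{BGMZ}. Wang and Wang
\cite[Theorem 1.2]{WW} proved a logarithmic Sobolev inequality, with an
unspecified constant, when $\int e^{\vartheta|x|^2/2}d\rho<\infty$ for some
$\vartheta>1$. Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} showed that it can
fail for heavier sub-Gaussian tails. Chen, Chewi and Niles-Weed
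\cite[Theorem 2]{CCN} obtained dimension-free constants in terms of
$\iint e^{\vartheta|x-x'|^2}d\rho\,d\rho$, $\vartheta>1$. The hypothesis of
(\ref{old}) gives no dimension-free control of these integrals, or of the
concentration of $\rho$ (see the example after Theorem \ref{main}).

We show that no assumption on $\rho$ is needed. If $\nu$ is a strongly positive
probability density and $M=\Vert\nu\Vert_2$ is finite, then
\begin{equation}\label{new}
\frac{\Var_\nu(F)}{1600\,M\sqrt{\log 4M}}\le Q_\nu(F)
\le E_\nu[\Vert DF\Vert_H^2]
\end{equation}
for all $F$ in the Sobolev space of the measure $\nu\,d\mu$. The order
$M\sqrt{\log4M}$ is optimal, and $\mathcal L^2$ cannot be replaced by any
$\mathcal L^p$ with $p<2$. If $\nu\in\mathcal L^p$ for some $p>2$, then
$\nu\,d\mu$ satisfies a logarithmic Sobolev inequality; this can fail for $p=2$.
In particular every measure covered by (\ref{old}) satisfies a logarithmic
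Sobolev inequality.

We also weaken the positivity assumption. Strong positivity asks that
$\Gamma(\lambda)\nu$ be positive for all $\lambda\ge1$, where $\Gamma$ is the
second quantization. For (\ref{old}) one value $\lambda\ge\sqrt2$ suffices, and
no smaller value does. Under this assumption the critical exponent for the
Poincar\'e and logarithmic Sobolev inequalities is exactly
$p_\lambda=2(\lambda^2-1)/(\lambda^2-2)$. When $\lambda>\sqrt2$ and
$\nu\in\mathcal L^{p_\lambda}$, the form $Q_\nu$ is again comparable to the
variance.

The main step is to show that two parts of a Gaussian mixture must overlap when
both have densities bounded in $\mathcal L^{p_\lambda}$. We run the F\"ollmer
drifts of the two parts on one Brownian motion and interpolate between them.
Perturbing the F\"ollmer drift of a semi-log-convex function is an idea of Eldan
and Lee \cite{EL} and Lehec \cite{Lehec}. For the sharp order in (\ref{new}) we
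use instead a reduction to dimension one by Ehrhard's inequality. We take it from
Gozlan, Madiman, Roberto and Samson \cite{GMRS}, who also credit van Handel; see
also \cite{PV}. The conditional decompositions of variance and entropy, and the
tightening of a defective inequality, are standard and are used as in
\cite{CCN}.

Section 2 fixes the notation. Section 3 introduces $\lambda$-positivity and
proves the overlap estimates. Section 4 contains the main theorem (Theorem
\ref{main}), its refinement (\ref{new}) (Theorem \ref{refined}) and the examples
which show optimality (Theorem \ref{sharp}).

\section{Framework}

We use the notation of \cite{L}. The facts recalled here can be found in
\cite{L}, \cite{DLS} and \cite{J}.

\subsection{The spaces $\mathbb D^{1,p}$ and $\mathcal G_\lambda$}

Let $(H,W,\mu)$ be an abstract Wiener space. We write $E$ for the integral with
respect to $\mu$, $\Vert\cdot\Vert_p$ for the norm of
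$\mathcal L^p=\mathcal L^p(W,\mu)$, and $p'$ for the exponent conjugate to $p$.
The Gaussian variable associated with $h\in H$ is $\delta(h)$. The Malliavin
gradient is $D$, and its domain in $\mathcal L^p$ is $\mathbb D^{1,p}$. The
linear span $\mathcal E$ of the stochastic exponentials
$\mathcal E(h)=\exp\{\delta(h)-\Vert h\Vert_H^2/2\}$ is an algebra. It is dense
in $\mathcal L^p$ and in $\mathbb D^{1,p}$ for $p<\infty$.

The operator $\Gamma(\lambda)$ multiplies the $j$-th Wiener chaos by
$\lambda^j$. For $0\le\lambda\le1$ it belongs to the Ornstein--Uhlenbeck
semigroup and preserves positivity. The space $\mathcal G_\lambda$ has norm
$\Vert\Gamma(\lambda)F\Vert_2$, and
$\mathcal G=\bigcap_{\lambda\ge1}\mathcal G_\lambda$. By hypercontractivity,
$\Vert F\Vert_3\le\Vert\Gamma(\sqrt2)F\Vert_2$, and
$\mathcal G\subset\mathcal L^p$ for all $p<\infty$.

Throughout, a \emph{density} is a function $\nu\ge0$ with $E[\nu]=1$ which
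belongs to $\mathcal L^p$ for some $p>1$. The symbols $E_\nu$ and $\Var_\nu$
refer to $\nu\,d\mu$, and
\[
\Ent_\nu(F^2)=E_\nu[F^2\log F^2]-E_\nu[F^2]\log E_\nu[F^2].
\]
Since $E_\nu[F^2]\le\Vert\nu\Vert_p\Vert F\Vert_{2p'}^2$, the space $\mathcal E$
is dense in $\mathcal L^2(\nu\,d\mu)$.

\subsection{The Wick product}

The Wick product is the bilinear operation on $\mathcal E$ given by
$\mathcal E(h)\diamond\mathcal E(h')=\mathcal E(h+h')$. It extends to
$\mathcal L^2\times\mathcal L^2$ by the bound
\begin{equation}\label{wickbound}
\Vert\Gamma(1/\sqrt2)(F\diamond F')\Vert_2\le\Vert F\Vert_2\Vert F'\Vert_2 .
\end{equation}
For a density $\nu$ and $F\in\mathcal E$ we set
\[
Q_\nu(F):=E_\nu[F^2]-E_\nu[F\diamond F].
\]

\section{$\lambda$-positive densities}

\begin{definition}
Let $1<\lambda<\infty$. A density $\nu$ is \emph{$\lambda$-positive} if
$E[\nu\,\Gamma(\lambda)\varphi]\ge0$ for every non-negative
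$\varphi\in\mathcal G$. It is \emph{strongly positive}, or
\emph{$\infty$-positive}, if this holds for all $1<\lambda<\infty$.
\end{definition}

The condition becomes weaker as $\lambda$ decreases. We attach to $\lambda$ the
numbers
\[
\beta=\frac1{\lambda^2-1},\qquad L=1+\beta,\qquad
\sigma^2=\frac1L=1-\frac1{\lambda^2}.
\]
Thus $\lambda\ge\sqrt2$ means $\beta\le1$, and in that case we put
\[
p_\lambda=\frac2{1-\beta}\in[2,\infty].
\]
Strong positivity corresponds to $\beta=0$, $L=\sigma=1$ and $p_\lambda=2$.

\subsection{Gaussian mixtures and the form $Q_\nu$}

\begin{lemma}\label{mixture}
Let $1<\lambda\le\infty$ and let $\nu$ be $\lambda$-positive. If
$e_1,\dots,e_n\in H$ are orthonormal, the law of
$\pi=(\delta(e_1),\dots,\delta(e_n))$ under $\nu\,d\mu$ is
$\rho*N(0,\sigma^2I)$ for some probability measure $\rho$ on $\R^n$.
Conversely, a density $\nu$ on $(\R^n,\gamma_n)$ with
$\nu\,d\gamma_n=\rho*N(0,\sigma^2I)$ is $\lambda$-positive.
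\end{lemma}

For $\lambda=\infty$ this is essentially contained in \cite{NZ} and \cite{DLS}.

\begin{proof}
Let $\lambda<\infty$. We have
$\Gamma(\lambda)e^{i\langle\xi,\pi\rangle/\lambda}
=e^{i\langle\xi,\pi\rangle+\sigma^2|\xi|^2/2}$. Testing with
$\varphi=|\sum_jz_je^{i\langle\xi_j,\pi\rangle/\lambda}|^2$ shows that
$\xi\mapsto e^{\sigma^2|\xi|^2/2}E_\nu[e^{i\langle\xi,\pi\rangle}]$ is positive
definite. This passes to the limit $\lambda=\infty$. Bochner's theorem now gives
$\rho$.

Conversely, let $\lambda<\infty$ and $0\le\varphi\in\mathcal G$. By Mehler's
formula, $x\mapsto\int\Gamma(\lambda)\varphi\,dN(x,\sigma^2I)$ is a continuous
version of $\varphi(\lambda x)$. It is therefore non-negative everywhere, and we
integrate it against $\rho$. For $\lambda=\infty$, note that $\rho*N(0,I)$ has
$N(0,s^2I)$ as a convolution factor for every $s<1$.
\end{proof}

Each $F\in\mathcal E$ is a function of such a vector $\pi$. Replacing $\nu$ by
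$E[\nu\,|\,\pi]$ does not increase any $\mathcal L^p$ norm. So, to prove a
dimension-free inequality on $\mathcal E$, we may work in the following
\emph{finite dimensional setting}. We have $\mu=\gamma_n$, and $\nu\,d\gamma_n$
is the law of
\[
Y=X+\sigma Z,\qquad X\sim\rho\ \text{ and }\ Z\sim\gamma_n\ \text{ independent.}
\]
We use $\PP$ and $\EE$ for auxiliary probability spaces. The density of
$N(x,\sigma^2I)$ with respect to $\gamma_n$ is
\begin{equation}\label{kernel}
\phi_x(y)=L^{n/2}\exp\Big\{-\frac\beta2|y|^2+L\langle x,y\rangle
-\frac L2|x|^2\Big\}.
\end{equation}
For a Borel set $A$ put $\nu_A=\int_A\phi_x\,d\rho(x)$. Then $\nu_A\le\nu$ and
$\int_S\nu_A\,d\gamma_n=\PP(X\in A,Y\in S)$. Finally put
\[
V(F)=\EE\big[(F(Y)-\EE[F(Y)|X])^2\big]\le\Var_\nu(F).
\]

\begin{lemma}\label{form}
In the finite dimensional setting let $F\in\mathcal E$. Let $F_j(x,\cdot)$ be
the $j$-th chaos component of $z\mapsto F(x+\sigma z)$, and let
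$c_j=\EE[F_j(X,Z)^2]$. Then
\begin{equation}\label{spectral}
Q_\nu(F)=\sum_{j\ge1}\big(1-(-\beta)^j\big)c_j,\qquad
E_\nu[|\nabla F|^2]=L\sum_{j\ge1}jc_j .
\end{equation}
If $\lambda\ge\sqrt2$, it follows that
\begin{equation}\label{chain}
(1-\beta^2)V(F)\le Q_\nu(F)\le LV(F)\le E_\nu[|\nabla F|^2].
\end{equation}
\end{lemma}

\begin{proof}
Let $F=e^{\langle h,\cdot\rangle}$ and $F'=e^{\langle h',\cdot\rangle}$, so that
$F\diamond F'=e^{-\langle h,h'\rangle}FF'$. Fix $x$ and put
$b=\exp\{\langle h+h',x\rangle+\sigma^2(|h|^2+|h'|^2)/2\}$. Then
\[
\EE[(F\diamond F')(x+\sigma Z)]=b\,e^{(\sigma^2-1)\langle h,h'\rangle},\qquad
\EE[F_j(x,Z)F'_j(x,Z)]=b\,\frac{(\sigma^2\langle h,h'\rangle)^j}{j!}.
\]
Since $\sigma^2-1=-\beta\sigma^2$, bilinearity and integration in $x$ give
$E_\nu[F\diamond F]=\sum_{j\ge0}(-\beta)^jc_j$ for all $F\in\mathcal E$. Also
$E_\nu[F^2]=\sum_{j\ge0}c_j$, which proves the first formula. The second is the
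chaos expansion of the Gaussian Dirichlet form. For (\ref{chain}) use
$V(F)=\sum_{j\ge1}c_j$ and $1-\beta^2\le1-(-\beta)^j\le1+\beta$, valid for
$j\ge1$ and $\beta\le1$.
\end{proof}

We can now fix the domains. Let $\nu$ be $\lambda$-positive on $W$, with
$\lambda\ge\sqrt2$. By (\ref{chain}) we have $0\le Q_\nu\le L\Var_\nu$ on
$\mathcal E$. Hence $Q_\nu$ extends uniquely to a continuous quadratic form on
$\mathcal L^2(\nu\,d\mu)$. If $\nu\in\mathcal G_{\sqrt2}$ and
$F\in\mathcal L^3$, the extension agrees with the expression in (\ref{old}), by
(\ref{wickbound}) and H\"older's inequality.

Next let $F,F'\in\mathcal E$ and $h\in H$. Choose a finite dimensional setting
which contains all three, and integrate by parts in $Z$:
\[
E_\nu[F'\langle DF,h\rangle_H]
=\EE\big[F(Y)\big(\sigma^{-1}F'(Y)\langle Z,h\rangle
-\langle\nabla F'(Y),h\rangle\big)\big].
\]
By H\"older's inequality this is bounded by $C(F',h,\nu)E_\nu[F^2]^{1/2}$. So
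the restriction of $D$ to $\mathcal E$ has a densely defined adjoint and is
closable in $\mathcal L^2(\nu\,d\mu)$. We write $\mathbb D^{1,2}_\nu$ for the
domain of the closure. It contains $\mathbb D^{1,2p'}$ when
$\nu\in\mathcal L^p$.

\subsection{Overlap estimates}

In this subsection $\sqrt2\le\lambda\le\infty$, so $1\le L\le2$. Let
$(B_t)_{0\le t\le1}$ be a Brownian motion in $\R^n$. A \emph{drift} is a
progressively measurable process $u$ such that
\[
[u]:=\Big(L\int_0^1|u_t|^2dt\Big)^{1/2}<\infty\quad\text{almost surely.}
\]
For a drift $u$ put
\[
Y^u=B_1+\int_0^1u_t\,dt,\qquad
J(u)=\exp\Big\{\int_0^1\langle u_t,dB_t\rangle
+\frac12\int_0^1|u_t|^2dt\Big\}.
\]
For every Borel function $\Psi\ge0$,
\begin{equation}\label{girsanov}
\EE\big[\Psi(Y^u)/J(u)\big]\le\int\Psi\,d\gamma_n .
\end{equation}
Indeed, if $u$ is switched off when $L\int_0^t|u_s|^2ds$ reaches $m^2$, then
Girsanov's theorem gives equality. Restrict the expectation to $\{[u]<m\}$ and
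let $m\to\infty$.

Let $f=\nu_A$, where $A$ is bounded and $q=\rho(A)>0$. By (\ref{kernel}), the
function $\log f+\beta|\cdot|^2/2$ is convex. A Gaussian integration gives
\[
f_t(y):=\EE[f(y+B_{1-t})]=\int_A b_t(x)
\exp\Big\{\frac{L\langle x,y\rangle-\beta|y|^2/2}{1+(1-t)\beta}\Big\}d\rho(x)
\]
with $b_t(x)$ positive and smooth. Since $A$ is bounded, $\nabla\log f_t$ is
Lipschitz, uniformly in $t\in[0,1]$. So the equation
$dU_t=dB_t+\nabla\log f_t(U_t)dt$, $U_0=0$, has a strong solution. The process
$u^f_t=\nabla\log f_t(U_t)$ is the \emph{F\"ollmer drift} of $f$ (see \cite{EL},
\cite{Lehec}). For any drift $u$ write
\[
\ell_f(u)=f(Y^u)/J(u).
\]
It\^o's formula for $\log f_t(U_t)$ gives $\ell_f(u^f)=q$ almost surely. By
(\ref{girsanov}), the law of $Y^{u^f}$ is then dominated by the probability
measure $q^{-1}f\,d\gamma_n$, and hence equal to it.

The next two lemmas concern such a function $f$.

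\begin{lemma}\label{perturb}
For every drift $w$ and all $R,k>0$,
\[
\PP\big([w]\le R,\ \ell_f(u^f+w)<q\,e^{-kR-R^2/2}\big)\le e^{-k^2/2}.
\]
\end{lemma}

\begin{proof}
Write $u=u^f$, $v=\int_0^1w_t\,dt$ and
\[
N=\langle\nabla\log f(Y^u),v\rangle-\int_0^1\langle w_t,dB_t\rangle
-\int_0^1\langle u_t,w_t\rangle dt .
\]
For $s\in\R$, the convexity of $\log f+\beta|\cdot|^2/2$ gives
\[
\log f(Y^u+sv)\ge\log f(Y^u)+s\langle\nabla\log f(Y^u),v\rangle
-\frac{\beta s^2}2\int_0^1|w_t|^2dt .
\]
Subtracting $\log J(u+sw)$ we obtain
\begin{equation}\label{tangent}
\ell_f(u+sw)\ge q\exp\{sN-s^2[w]^2/2\}.
\end{equation}
By (\ref{girsanov}), the left side has expectation at most $q$. Markov's
inequality with $s=-k/R$ gives $\PP([w]\le R,\ N<-kR)\le e^{-k^2/2}$. Now use
(\ref{tangent}) with $s=1$.
\end{proof}

The critical exponent enters through the following bound on the size of the
drift. For $p_\lambda\le p\le\infty$ put
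\[
\theta=\frac4L\Big(1-\frac1p\Big)-1 .
\]
Then $\theta=1$ if $p=p_\lambda$, and $\theta>1$ if $p>p_\lambda$.

\begin{lemma}\label{size}
If $p\ge p_\lambda$ and $\Vert f\Vert_p\le M$, then for every $k>0$,
\[
\PP\Big([u^f]>\sqrt{2\theta^{-1}\log(M/q)}+7k\Big)\le4e^{-k^2/2}.
\]
\end{lemma}

\begin{proof}
Note that $q=\Vert f\Vert_1\le M$. Put $u=u^f$, $\alpha=1-1/p$,
$r=\sqrt{2\theta^{-1}\log(M/q)}$ and $R=r+7k$. Let $w$ be equal to $u$ until
$L\int_0^t|u_s|^2ds$ reaches $R^2$, and zero afterwards. Then $[w]\le R$, with
equality on $\{[u]>R\}$. Each of the following inequalities fails with
probability at most $e^{-k^2/2}$:
\begin{align*}
\log\ell_f(u+w)&\ge\log q-kR-R^2/2,\\
\textstyle\int_0^1\langle w_t,dB_t\rangle&\ge-kR,\\
\log J(u-w)&\ge-k^2/2,\\
\log\ell_f(u+w)+\alpha\log J(u+w)&\le\log M+k^2/4 .
\end{align*}
The first is Lemma \ref{perturb}. The second is the exponential martingale
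bound, since $\int_0^1|w_t|^2dt\le R^2$. The third follows from Markov's
inequality and (\ref{girsanov}) with $\Psi=1$. The fourth follows in the same
way with $\Psi=f^p$, because $(\ell_fJ^\alpha)^p=f^p/J$ and $p\ge2$. If
$p=\infty$, it holds surely, because $f\le M$.

The drifts $2w$ and $u-w$ live on disjoint time intervals, so
\[
\log J(u+w)=2\int_0^1\langle w_t,dB_t\rangle+\frac2L[w]^2+\log J(u-w).
\]
Suppose that $[u]>R$ and that all four inequalities hold. Since $\alpha\le1$ and
$2\alpha/L-1/2=\theta/2\ge1/2$, we get
\[
\log\frac Mq\ge\frac\theta2R^2-3kR-\frac34k^2
\ge\frac\theta2r^2+4kr+\frac{11}4k^2>\log\frac Mq .
\]
This is impossible, and the lemma follows.
\end{proof}

\begin{proposition}\label{overlap}
In the finite dimensional setting assume that $\Vert\nu\Vert_p\le M$, and put
$a=\sqrt{2\log4M}$.
\begin{enumerate}
\item[(i)] If $p=p_\lambda$, then for all Borel sets $A,A'$ with
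$\rho(A')\ge1/2$,
\[
\int\min\{\nu_A,\nu_{A'}\}\,d\gamma_n\ge\tfrac12e^{-(a+48)^2/2}\rho(A).
\]
\item[(ii)] If $p>p_\lambda$, there are $\eta>0$ and $C_1<\infty$, depending
only on $\lambda,p,M$, such that for all Borel sets $A,S$,
\[
\PP(X\in A,Y\in S)\le C_1\rho(A)^\eta\big(\rho(A)+\PP(Y\in S)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By monotone convergence we may assume that $A$ is bounded and $q=\rho(A)>0$. In
(i) we shrink $A'$ to a bounded set with $\rho(A')\ge1/4$. In (ii) we choose any
such set $A'$. Put $f=\nu_A$, $g=\nu_{A'}$, $w=u^g-u^f$ and
$r=\sqrt{2\log(M/q)}$. Lemma \ref{size}, applied to $f$ and to $g$, gives
\begin{equation}\label{distance}
\PP\big([w]>\theta^{-1/2}r+a+14k\big)\le8e^{-k^2/2}.
\end{equation}

(i) Take $k=3$, $d=r+a+42$ and $s=(r-3)_+/d$. Consider the drift
\[
u=u^g-sw=u^f+(1-s)w .
\]
On $\{[w]\le d\}$ we have $[sw]\le(r-3)_+$ and $[(1-s)w]\le a+45$. Apply
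(\ref{distance}), and Lemma \ref{perturb} to both $f$ and $g$. With probability
at least $1-10e^{-9/2}\ge1/2$,
\[
\ell_f(u)\ge q\,e^{-(a+48)^2/2}\qquad\text{and}\qquad
\ell_g(u)\ge\tfrac14e^{-r^2/2}=q\,e^{-a^2/2}.
\]
(If $r\le3$, then $u=u^g$ and the second inequality is immediate.) The claim
follows from (\ref{girsanov}) with $\Psi=\min\{f,g\}$.

(ii) By (\ref{distance}) and Lemma \ref{perturb} applied to $g$ and $-w$, we
have
\[
\ell_g(u^f)\ge\tfrac14\exp\{-(\theta^{-1/2}r+a+15k)^2/2\}
\]
outside an event of probability at most $9e^{-k^2/2}$. Recall that $Y^{u^f}$ has
law $q^{-1}f\,d\gamma_n$. Using (\ref{girsanov}) with $\Psi=g1_S\le\nu1_S$, we
get
\[
q^{-1}\PP(X\in A,Y\in S)\le9e^{-k^2/2}
+4e^{(\theta^{-1/2}r+a+15k)^2/2}\,\PP(Y\in S).
\]
This is trivially true for $k=0$ as well. Let
$\varepsilon=(1-\theta^{-1/2})/16>0$ and $k=\varepsilon r$. By convexity,
\[
(\theta^{-1/2}r+a+15k)^2=((1-\varepsilon)r+a)^2
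\le(1-\varepsilon)r^2+a^2/\varepsilon .
\]
Since $M\ge1$, it follows that
\[
\PP(X\in A,Y\in S)\le9q^{1+\varepsilon^2}
+(4M)^{1+1/\varepsilon}q^{\varepsilon}\,\PP(Y\in S).
\]
We may take $\eta=\varepsilon^2$ and $C_1=(4M)^{1+1/\varepsilon}$.
\end{proof}

The last lemma turns overlap into a variance bound. It is important for Theorem
\ref{refined} that the loss is linear in $1/\omega$.

\begin{lemma}\label{variance}
In the finite dimensional setting let $\omega>0$. Assume that
$\int\min\{\nu_A,\nu_{A'}\}\,d\gamma_n\ge\omega\rho(A)$ whenever
$\rho(A)\le1/2\le\rho(A')$. Then
\[
\Var_\nu(F)\le(1+8/\omega)V(F),\qquad F\in\mathcal E .
\]
\end{lemma}

\begin{proof}
Let $G(x)=\EE[F(x+\sigma Z)]$. After adding a constant to $F$, we may assume
that $0$ is a median of $G(X)$. For $t>0$ take $A=\{G>t\}$ and $A'=\{G\le0\}$.
These sets are disjoint, so
\begin{align*}
\omega\,\PP(G(X)>t)
&\le\int_{\{F\le t/2\}}\nu_A\,d\gamma_n+\int_{\{F>t/2\}}\nu_{A'}\,d\gamma_n\\
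&\le\PP(|F(Y)-G(X)|>t/2).
\end{align*}
Add the same estimate for $-F$ and integrate against $2t\,dt$. This gives
$\omega\,\EE[G(X)^2]\le8V(F)$. Finally, $\Var_\nu(F)=V(F)+\Var(G(X))$.
\end{proof}

\section{Main results}

\begin{theorem}\label{main}
Let $\sqrt2\le\lambda\le\infty$ and let $\nu$ be a $\lambda$-positive density on
an abstract Wiener space. The following hold for every
$F\in\mathbb D^{1,2}_\nu$.
\begin{enumerate}
\item[(i)] $0\le Q_\nu(F)\le E_\nu[\Vert DF\Vert_H^2]$.
\item[(ii)] If $\Vert\nu\Vert_{p_\lambda}\le M<\infty$, then
\begin{equation}\label{gap}
(1-\beta^2)\Var_\nu(F)\le K\,Q_\nu(F)\quad\text{and}\quad
\Var_\nu(F)\le K\,E_\nu[\Vert DF\Vert_H^2],
\end{equation}
where $K=M\exp\{C\sqrt{\log4M}\}$ and $C$ is a universal constant.
\item[(iii)] If $\lambda>\sqrt2$ and $\Vert\nu\Vert_p\le M<\infty$ for some
$p>p_\lambda$, then
\[
\Ent_\nu(F^2)\le K'E_\nu[\Vert DF\Vert_H^2],
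\]
where $K'$ depends only on $\lambda$, $p$ and $M$.
\end{enumerate}
\end{theorem}

An example shows how this differs from results based on the mixing measure. On
$\R^N$, with $N$ even, let
\[
\nu=\frac1N\sum_{i=1}^N\mathcal E(re_i),\qquad r^2=\tfrac12\log N .
\]
This density is strongly positive, and
$\Vert\nu\Vert_3^2\le\Vert\Gamma(\sqrt2)\nu\Vert_2^2\le1+e^{2r^2}/N=2$. So
Theorem \ref{main} gives Poincar\'e and logarithmic Sobolev constants which do
not depend on $N$. But $\rho$ is uniform on $N$ points at mutual distance
$\sqrt{\log N}$. It is carried by two sets of mass $1/2$ whose distance tends to
infinity, and the integrals used in \cite{WW} and \cite{CCN} diverge with $N$.

\begin{proof}
It suffices to consider $F\in\mathcal E$. Indeed, $Q_\nu$, the variance and the
energy are continuous on $\mathbb D^{1,2}_\nu$, and the entropy is lower
semicontinuous by Fatou's lemma. We may therefore work in the finite dimensional
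setting. Part (i) is contained in (\ref{chain}).

\medskip\noindent\textsc{The variance bounds.}
By Proposition \ref{overlap}(i) and Lemma \ref{variance},
\[
\Var_\nu(F)\le\big(1+16e^{(a+48)^2/2}\big)V(F)
=\big(1+64Me^{48a+1152}\big)V(F).
\]
Since $a=\sqrt{2\log4M}\ge1$, the constant is at most $K$ for a suitable
universal $C$. Both inequalities in (\ref{gap}) now follow from (\ref{chain}).

\medskip\noindent\textsc{The entropy bound.}
Assume first that $E_\nu[F^2]=1$. Put $\Psi=F(Y)^2$, $\Theta=\EE[\Psi|X]$ and
$b=1+\eta/2$, with $\eta$ from Proposition \ref{overlap}(ii). For $t>0$ the
event $\{\Theta>e^t\}$ depends only on $X$ and has probability at most $e^{-t}$.
That proposition therefore gives
\begin{align*}
\EE\big[\Psi\,1_{\{\Theta>e^t,\ \Psi\le e^{bt}\}}\big]
&\le\int_0^{e^{bt}}\PP(\Theta>e^t,\ \Psi>s)\,ds\\
&\le C_1e^{-\eta t}\big(e^{(b-1)t}+1\big)\le2C_1e^{-\eta t/2}.
\end{align*}
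Add $\EE[\Psi1_{\{\Psi>e^{bt}\}}]$ and integrate over $t>0$. Since
$s\log s\ge-1$, we obtain
\[
\EE[\Psi\log\Theta]\le\frac1b\,\EE[\Psi\log_+\Psi]+\frac{4C_1}\eta
\le\frac1b\Ent_\nu(F^2)+1+\frac{4C_1}\eta .
\]
Gross's inequality for $N(x,\sigma^2I)$, applied conditionally on $X=x$, gives
\[
\Ent_\nu(F^2)-\EE[\Psi\log\Theta]=\EE[\Psi\log(\Psi/\Theta)]
\le2\sigma^2E_\nu[|\nabla F|^2].
\]
The entropy is finite and $b>1$. Combining the two bounds and using homogeneity,
we find $C_2=C_2(\lambda,p,M)$ such that
\begin{equation}\label{defective}
\Ent_\nu(F^2)\le C_2\big(E_\nu[|\nabla F|^2]+E_\nu[F^2]\big),
\qquad F\in\mathcal E .
\end{equation}
Rothaus's lemma \cite{R}, valid for any probability measure, states that
\[
\Ent_\nu(F^2)\le\Ent_\nu\big((F-E_\nu[F])^2\big)+2\Var_\nu(F).
\]
Apply (\ref{defective}) to $F-E_\nu[F]$, and then (\ref{gap}), which is
available because $\Vert\nu\Vert_{p_\lambda}\le M$. This proves (iii) with
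$K'=C_2+(C_2+2)K$.
\end{proof}

\begin{remark}
Under the hypotheses of (\ref{old}) we may take $\lambda=\infty$, $p=3$ and
$M=\Vert\Gamma(\sqrt2)\nu\Vert_2$. All three conclusions then hold on
$\mathbb D^{1,2}_\nu\supset\mathbb D^{1,3}$. The space $\mathbb D^{1,2}_\nu$ is
named in \cite{L} as the natural domain, but the closability needed to define it
is left open there.
\end{remark}

\begin{remark}
The factor $1-\beta^2$ in (\ref{gap}) vanishes at $\lambda=\sqrt2$, and it cannot
be removed. On $\R$ take $\nu=\phi_0\le\sqrt2$ and $F(y)=y^2$. Then
(\ref{spectral}), extended by continuity, gives
$Q_\nu(F)=(1-\beta^2)\Var_\nu(F)$.
\end{remark}

\subsection{A refinement for strongly positive densities}

For $\lambda=\infty$ we can find the exact order of the constant in the lower
bound for $Q_\nu$.

\begin{theorem}\label{refined}
Let $\nu$ be a strongly positive density on an abstract Wiener space, with
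$\Vert\nu\Vert_2\le M<\infty$. Then for every $F\in\mathbb D^{1,2}_\nu$,
\[
\frac{\Var_\nu(F)}{1600\,M\sqrt{\log4M}}\le Q_\nu(F)
\le E_\nu[\Vert DF\Vert_H^2].
\]
\end{theorem}

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality
\cite{E} states that for convex sets $S_0,S_1\subset\R^n$ of positive measure and
$0<s<1$,
\[
\Phi^{-1}\big(\gamma_n((1-s)S_0+sS_1)\big)
\ge(1-s)\Phi^{-1}(\gamma_n(S_0))+s\,\Phi^{-1}(\gamma_n(S_1)).
\]

\begin{lemma}\label{ehrhard}
Let $f\in\mathcal L^2(\gamma_n)$ be positive and log-convex. Let $S$ be a Borel
set with $\gamma_n(S)=\Phi(x)$, where $x\in[-\infty,\infty]$. Then for every
$r\ge0$,
\[
\int_Sf\,d\gamma_n\ge\big(\Vert f\Vert_1-e^{-r^2/2}\Vert f\Vert_2\big)\Phi(x-r).
\]
\end{lemma}

\begin{proof}
Let $\psi(t)=\inf\{s:\gamma_n(\log f\le s)\ge\Phi(t)\}$. This function is
non-decreasing, and its law under $\gamma_1$ is the law of $\log f$ under
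$\gamma_n$. Hence $\int_Sf\,d\gamma_n\ge\int_{-\infty}^xe^\psi d\gamma_1$.
Ehrhard's inequality, applied to the convex sets $\{\log f\le\psi(t)\}$, shows
that $\psi$ is convex (as in \cite{GMRS}).

The function $\kappa(t)=\exp\{\psi(t)-rt+r^2/2\}$ is therefore convex. It is
non-increasing to the left of some $t_0\in[-\infty,\infty]$ and non-decreasing to
the right of it. So $\kappa_-=\kappa1_{\{t\le t_0\}}$ is non-increasing on $\R$,
and $\kappa_+=\kappa1_{\{t>t_0\}}$ is non-decreasing on $\R$. For
$\xi\sim\gamma_1$ we have
\[
\Vert f\Vert_1=\EE[\kappa(\xi+r)],\qquad
\Vert f\Vert_2^2=e^{r^2}\EE[\kappa(\xi+2r)^2].
\]
Consequently
$\EE[\kappa_+(\xi+r)]\le\EE[\kappa_+(\xi+2r)]\le e^{-r^2/2}\Vert f\Vert_2$, and
so $\EE[\kappa_-(\xi+r)]\ge\Vert f\Vert_1-e^{-r^2/2}\Vert f\Vert_2$. Two
non-increasing functions of $\xi$ are non-negatively correlated. Therefore
\[
\int_{-\infty}^xe^\psi d\gamma_1\ge\EE\big[\kappa_-(\xi+r)1_{\{\xi+r\le x\}}\big]
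\ge\EE[\kappa_-(\xi+r)]\,\Phi(x-r). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{refined}]
Only the first inequality is left to prove. As before we work in the finite
dimensional setting, where now $Q_\nu=V$. Let $0<q=\rho(A)\le1/2\le\rho(A')$, and
put
\[
a=\sqrt{2\log4M}>1.66,\qquad r=\sqrt{2\log(2M/q)}\ge a .
\]
The functions $\nu_A$ and $\nu_{A'}$ are log-convex, with $\mathcal L^2$ norms at
most $M$. Let $S=\{\nu_A\le\nu_{A'}\}$ and $\gamma_n(S)=\Phi(x)$. Apply Lemma
\ref{ehrhard} to $(\nu_A,S,r)$ and to $(\nu_{A'},S^c,a)$:
\[
\int\min\{\nu_A,\nu_{A'}\}\,d\gamma_n\ge\frac q2\Phi(x-r)+\frac14\Phi(-x-a).
\]
We use the standard bound $\Phi(-t)\ge e^{-t^2/2}/(\sqrt{2\pi}(t+1))$, $t\ge0$,
together with $a+1/a+1\le2a$ and $e^{-1/(2a^2)}\ge0.83$. If $x\ge r-a-1/a$, the
first term is at least
\[
\frac q2\Phi\Big(-a-\frac1a\Big)
\ge\frac q{8M}\cdot\frac{0.83\,e^{-1}}{2a\sqrt{2\pi}}\ge\frac q{140Ma}.
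\]
Otherwise the second term is at least
\[
\frac14\Phi\Big(-r+\frac1a\Big)
\ge\frac q{8M}\cdot\frac{0.83\,e^{r/a}}{2r\sqrt{2\pi}}\ge\frac q{140Ma},
\]
because $e^{r/a}\ge r/a$. So Lemma \ref{variance} applies with
$\omega=1/(140Ma)$, and $1+8/\omega\le1121Ma\le1600M\sqrt{\log4M}$.
\end{proof}

\begin{remark}
If $\nu\,d\gamma_n=\rho*\gamma_n$, Minkowski's inequality gives
$\Vert\nu\Vert_{1+\vartheta}\le\int e^{\vartheta|x|^2/2}d\rho$. So Theorem
\ref{main}(iii) makes the result of \cite{WW} dimension-free in its whole range
$\vartheta>1$. Theorem \ref{refined} gives a Poincar\'e inequality at the
endpoint $\vartheta=1$. By Jensen's inequality, the hypothesis of
\cite[Theorem 2]{CCN} implies a bound on $\Vert\nu\Vert_3$ once $\rho$ is
centered.
\end{remark}

\subsection{Optimality}

Parts (b) and (c) below use sparse distant atoms, in the spirit of \cite{BJPR}.

\begin{theorem}\label{sharp}
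Let $W=H=\R$. In (b), (c) and (d) let $\sqrt2\le\lambda\le\infty$.
\begin{enumerate}
\item[(a)] For $1<\lambda<\sqrt2$ there is a bounded $\lambda$-positive density
for which each inequality of Theorem \ref{main}(i) fails on $\mathcal E$.
\item[(b)] Some $\lambda$-positive density belongs to $\mathcal L^p$ for all
$p<p_\lambda$ and satisfies no Poincar\'e inequality. For this density $Q_\nu$
dominates no positive multiple of the variance.
\item[(c)] Some $\lambda$-positive density in $\mathcal L^{p_\lambda}$ satisfies
no logarithmic Sobolev inequality.
\item[(d)] For all large $M$ there are a $\lambda$-positive density with
$\Vert\nu\Vert_{p_\lambda}\le M$ and a non-constant $F\in\mathbb D^{1,2}_\nu$
such that, with a universal $c>0$,
\[
\Var_\nu(F)\ge cM\sqrt{\log M}\,Q_\nu(F),\qquad
\Var_\nu(F)\ge\frac{cM}{\sqrt{\log M}}\,E_\nu[|DF|^2].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All the densities below are $\lambda$-positive by Lemma \ref{mixture}.

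(a) Take $\nu=\phi_0$ and use (\ref{spectral}), where now $\beta>1$. For
$F(y)=\cosh y$ only even $j$ occur, so $Q_\nu(F)<0$. For $F(y)=\sinh(ty)$ put
$s=\sigma^2t^2$. Then $c_j=e^ss^j/j!$ for odd $j$, and $c_j=0$ for even $j$. So
for large $t$,
\[
Q_\nu(F)=e^s(\sinh s+\sinh\beta s)>Le^ss\cosh s=E_\nu[|DF|^2].
\]

For the other parts, a Gaussian integration in (\ref{kernel}) gives
\begin{equation}\label{norm}
\Vert\phi_{\sigma r}\Vert_p\le\sqrt2\,
\exp\Big\{\frac{p-1}{1+p\beta}\cdot\frac{r^2}2\Big\}.
\end{equation}
The ratio $(p-1)/(1+p\beta)$ is less than $1$ for $p<p_\lambda$. It equals $1$ at
$p=p_\lambda$, as a limit if $p_\lambda=\infty$. Our test functions will be
bounded Lipschitz functions of $U=Y/\sigma$. They belong to
$\mathbb D^{1,2}_\nu$, and the change of variable multiplies their energy by
$L\le2$.

In (b) and (c) let $r_0=0$, $r_j=(j+3)!$ for $j\ge1$, and
$\rho=\sum_{j\ge0}q_j\delta_{\sigma r_j}$ with $q_0=1-\sum_{j\ge1}q_j$. Then $U$
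has law $\sum_jq_jN(r_j,1)$. We let $j\to\infty$ and write $s=r_{j-1}$, so that
$r_j=(j+3)s$.

(b) Take $q_j=\exp\{-(r_j-3r_{j-1})^2/2\}$. By (\ref{norm}),
$\nu\in\mathcal L^p$ for all $p<p_\lambda$. Let $F=0$ for $U\le r_j-s-1$, let
$F=1$ for $U\ge r_j-s$, and let $F$ be affine in between. For large $j$ we have
$\Var_\nu(F)\ge\PP(F=0)\PP(F=1)\ge q_j/4$, whereas
\[
E_\nu[|DF|^2]\le2\Phi(-r_j+2s+1)+2\Phi(-s)\sum_{i\ge j}q_i=o(q_j).
\]
The assertion about $Q_\nu$ follows from Theorem \ref{main}(i).

(c) Take $q_j=2^{-j}e^{-r_j^2/2}$. By (\ref{norm}),
$\nu\in\mathcal L^{p_\lambda}$. Let $F=0$ for $U\le r_j+2s$, let $F=1$ for
$U\ge r_j+2s+1/s$, and let $F$ be affine in between. Put $m_j=q_j\Phi(-2s)$. For
large $j$,
\[
\PP(F\ne0)\le\Phi(-r_j-s)+m_j+\sum_{i>j}q_i\le2m_j\le e^{-r_j^2/2}.
\]
Here we used $\Phi(-r_j-s)\le e^{-r_j^2/2-(j+3)s^2}$ and
$m_j\ge2^{-j}e^{-r_j^2/2-3s^2}$. Hence $E_\nu[|DF|^2]\le4s^2m_j$. On the other
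hand, $E_\nu[F^2]\ge q_j\Phi(-2s-1/s)\ge c\,m_j$ with a universal $c>0$. Jensen's
inequality on $\{F\ne0\}$ gives
\[
\Ent_\nu(F^2)\ge E_\nu[F^2]\log\frac1{\PP(F\ne0)}\ge\frac c2\,m_jr_j^2 .
\]
Since $r_j/s\to\infty$, no logarithmic Sobolev inequality holds.

(d) Define $r>0$ by $\sqrt2e^{r^2/2}=M$, and take
$\nu=(\phi_{\sigma r}+\phi_{-\sigma r})/2$. By (\ref{norm}),
$\Vert\nu\Vert_{p_\lambda}\le M$. Let $F$ be $rU$ truncated to $[-1,1]$. It has
mean zero, and it equals the sign of $X$ outside an event of probability
\[
\tau=\Phi(-r+1/r)=O\big(1/(Mr)\big).
\]
Therefore $\Var_\nu(F)\ge1-\tau$, $Q_\nu(F)\le2V(F)\le8\tau$ and
$E_\nu[|DF|^2]\le2r^2\tau$. Here (\ref{chain}) applies to $F$ by continuity.
Since $r\sim\sqrt{2\log M}$, both inequalities follow.
\end{proof}

\begin{remark}
By (d), the power of $M$ in Theorem \ref{main}(ii) is optimal for every
$\lambda$, and the lower bound in Theorem \ref{refined} is optimal up to a
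numerical factor. For finite $\lambda$ we do not know whether the factor
$\exp\{C\sqrt{\log4M}\}$ can be replaced by a multiple of $\sqrt{\log4M}$.
\end{remark}

\end{document}
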